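# Bounded Emphatic Traces Reach the On-Policy Solution in Average-Reward Policy Evaluation

Claude

*Autonomous unpublished manuscript*

## Abstract

Average emphatic temporal-difference (TD) learning reweights off-policy updates so that their limiting expectation is that of on-policy differential TD. Its trace has high variance, and its guarantee concerns only the expected update. We show that in every finite problem with irreducible chains, the same exact weighting is produced by a bounded function of finitely many importance sampling ratios. When the two policies have the same support, this trace can be made strictly positive. A four-state counterexample shows that otherwise negative weights can be unavoidable. We then learn a bounded trace online, without observing the states or knowing their number. The resulting TD algorithm converges almost surely to the on-policy solution, and its averaged iterate satisfies a central limit theorem at rate $T^{-1/2}$. No realizability, observability, or closeness of the policies is assumed.

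## 1 Introduction

With function approximation, the solution found by TD learning depends on how the states are weighted. On-policy weighting makes average-reward TD convergent and gives the exact reward rate, however poor the features are (Tsitsiklis & Van Roy, 1999). Off-policy weighting can destroy both properties. He, Wan, and Mahmood (2022) addressed this with *average emphatic TD* (AETD). Their main result, Proposition 2, says that differential AETD has the same limiting expected update matrix as on-policy differential TD. They left convergence open, and in their experiments the variance of the trace made learning very slow. He, Che, Wan, and Mahmood (2023) extended the expected-update result to a larger family of traces.

Methods with convergence proofs either reach a different solution or need more information. Off-policy differential TD has been analyzed in the tabular case (Wan, Naik, & Sutton, 2021; Blaser, Wang, & Zhang, 2026). Gradient methods find the fixed point weighted by the behavior distribution (S. Zhang, Wan, Sutton, & Whiteson, 2021). Discounted emphatic TD finds the fixed point of another weighting (Sutton, Mahmood, & White, 2016; Yu, 2015). COP-TD reaches the on-policy solution if it can represent the stationary density ratio (Hallak & Mannor, 2017).

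Because features may alias states, work on partial observability is also relevant. Hu and Wager (2023) estimate the reward rate using a product of recent ratios. Their rate is slower than $T^{-1/2}$ and is minimax when the number of states is unrestricted. Spectral and future-dependent estimators rely on rank or coverage conditions on the hidden state (Nair & Jiang, 2021; Uehara et al., 2022; Y. Zhang & Jiang, 2024). The last of these papers also considers weights on histories that reproduce the target's state distribution over a finite horizon.

We make three contributions. First, we identify two obstacles: AETD's expected matrix is not the time average of its updates, and in some problems no bounded nonnegative trace has the right time average. Second, we construct bounded finite-window traces with exactly the on-policy weighting, which are positive when the policies have the same support (Theorem 1). Third, we learn such traces online and prove almost sure convergence, a rate, and asymptotic normality (Theorem 2). To our knowledge, this is the first off-policy TD algorithm shown to reach the on-policy solution at rate $T^{-1/2}$ with general linear features.

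## 2 Background

### Problem formulation

Consider a Markov decision process (MDP) with $S$ states, finitely many actions, and a deterministic reward function. A single trajectory is generated by a behavior policy $\mu$ from an arbitrary initial state. The target policy is $\pi$. We assume throughout that:

- the transition matrices $P_\mu$ and $P_\pi$ are irreducible, possibly periodic, with stationary distributions $d_\mu$ and $d_\pi$;
- $\mu(a|s)>0$ whenever $\pi(a|s)>0$;
- the feature matrix $\Phi\in\mathbb R^{S\times d}$ has full column rank, and its column space excludes the all-ones vector $e$.

At time $t$ the agent receives the ratio $\rho_t=\pi(A_t|S_t)/\mu(A_t|S_t)$ and the observation $O_t=(\phi_t,R_{t+1},\phi_{t+1})$, where $\phi_t=\phi(S_t)$. The observation takes finitely many values. For a function $g$ of it, write
$$\bar g(s)=\mathbb E_\mu[\rho_tg(O_t)\mid S_t=s],\qquad \nu(g)=d_\pi^\top\bar g .$$
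Thus $\nu(g)$ is the on-policy steady-state mean of $g$.

We fix bounds $\rho_-\le\rho_t\le\rho_+$ with $0\le\rho_-\le1\le\rho_+$. These depend only on the policies. One can take $\rho_->0$ exactly when the policies have the same support.

### Emphatic differential TD

Let $u=[\bar R,\theta^\top]^\top$ collect the reward-rate estimate and the value weights. Given a trace $F_t$ and a constant $\eta>0$, the update is
$$u_{t+1}=u_t+\alpha_tF_t\rho_t(\mathbf b_t-\mathbf A_tu_t),\tag{1}$$
where
$$\mathbf A_t=\begin{bmatrix}\eta\\ \phi_t\end{bmatrix}\begin{bmatrix}1&(\phi_t-\phi_{t+1})^\top\end{bmatrix},\qquad \mathbf b_t=R_{t+1}\begin{bmatrix}\eta\\ \phi_t\end{bmatrix}.$$
Both are functions of $O_t$. Denote their on-policy means by $\mathbf A_\pi$ and $\mathbf b_\pi$. Then
$$\mathbf A_\pi=\begin{bmatrix}\eta&0^\top\\ \Phi^\top d_\pi&\Phi^\top \operatorname{diag}(d_\pi)(I-P_\pi)\Phi\end{bmatrix}.$$
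The lower-right block has quadratic form $\frac12\sum_{s,s'}d_\pi(s)P_\pi(s,s')\big(\theta^\top\phi(s)-\theta^\top\phi(s')\big)^2$, which is positive for $\theta\ne0$. Hence $\mathbf A_\pi$ is *stable*: its eigenvalues have positive real parts. The *on-policy solution* is $u_\pi=\mathbf A_\pi^{-1}\mathbf b_\pi$. Its first coordinate is the reward rate $r(\pi)$.

Let $W_{t,i}=\rho_{t-i}\cdots\rho_{t-1}$, with $W_{t,0}=1$ and with $\rho_t=1$ for $t<0$. Up to a shift of index, the AETD trace is $F_t^{\rm ae}=(t+1)^{-1}\sum_{i=0}^tW_{t,i}$.

## 3 Limitations of nonnegative traces

### The average emphatic trace along a trajectory

Stochastic approximation is driven by time averages. For AETD these do not agree with the limiting expectation, which is why we will change the trace.

**Proposition 1.** *If $\pi\ne\mu$, then $T^{-1}\sum_{t<T}F_t^{\rm ae}\rho_t\mathbf A_t\to0$ almost surely.*

The proof is in Appendix A.

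### A counterexample for all nonnegative traces

Take any state-independent policies with $\sigma=\mu(\operatorname{supp}\pi)<1$. The states are pairs $(x,y)\in\{-1,1\}^2$, and the initial state is $(1,1)$. Both the feature and the reward equal $x$.

An action in $\operatorname{supp}\pi$ draws a fresh fair sign $b$ and moves to $(b,y)$ or to $(y,b)$, with probability $1/2$ each. Every other action resets the state to $(1,1)$. Both chains are irreducible, and $d_\pi$ is uniform.

Let $\mathcal H_t$ contain everything observed before $A_t$ is drawn, together with any independent randomness of the agent. Put $\bar y_t=\mathbb E[y_t\mid\mathcal H_t]$. Given $\mathcal H_t$ and an action in $\operatorname{supp}\pi$, the next state $(x',y')$ has probability $(2+\bar y_tx'+\bar y_ty')/8$. After such an action, therefore,
$$\bar y_{t+1}=\frac{\bar y_t}{2+\bar y_tx_{t+1}}.$$
A reset gives $\bar y_{t+1}=1$. It follows that $\bar y_t\ge3^{-J_t}$, where $J_t$ counts the consecutive non-reset actions just before time $t$.

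The linear functional $\ell(M)=M_{21}-M_{12}/\eta$ satisfies $\ell(\mathbf A_t)=x_{t+1}$. Consequently,
$$\ell(\mathbf A_\pi)=0,\qquad \ell\big(\mathbb E[\rho_t\mathbf A_t\mid\mathcal H_t]\big)=\tfrac12\bar y_t\ge\tfrac12\,3^{-J_t}.\tag{2}$$
Every history biases the update in the same direction, so nonnegative weights cannot cancel the bias. Appendix A derives the following from (2).

**Proposition 2.** *In this MDP, let $F_t\ge0$ be any $\mathcal H_t$-measurable trace. Almost surely:*

*(a) If $\sup_tF_t<\infty$, then $T^{-1}\sum_{t<T}F_t\rho_t\mathbf A_t$ does not converge to $\mathbf A_\pi$.*

*(b) There is $c>0$ such that, for all large $T$ with $\sum_{t<T}F_t>0$,*
$$\left\|\frac{\sum_{t<T}F_t\,\mathbb E[\rho_t\mathbf A_t\mid\mathcal H_t]}{\sum_{t<T}F_t}-\mathbf A_\pi\right\|\ge cT^{-\gamma},\qquad \gamma=\frac{2\log3}{\log(1/\sigma)}.$$

The exponent $\gamma$ tends to zero with $\sigma$. So even an unbounded nonnegative trace may remove its bias only very slowly.

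## 4 Bounded traces with exact on-policy weighting

To a polynomial $h(z,w)=\sum h_{ik}z^iw^k$ we associate the trace
$$F_t[h]=\sum_{i,k}h_{ik}W_{t-k,i}.$$
The monomial $z^iw^k$ represents an excursion that follows $\pi$ for $i$ steps and then $\mu$ for $k$ steps. The trace is a bounded function of the last $\deg h$ ratios. In steady state, its state weighting $f_h(s)=d_\mu(s)\,\mathbb E_\mu[F_t[h]\mid S_t=s]$ is
$$f_h^\top=\sum_{i,k}h_{ik}\,d_\mu^\top P_\pi^iP_\mu^k,\tag{3}$$
and the mean of $F_t[h]\rho_tg(O_t)$ is $f_h^\top\bar g$.

### A signed trace

Let $\chi_\pi$ be the characteristic polynomial of $P_\pi$. By irreducibility, its root $1$ is simple. Let $q_\pi$ be $\chi_\pi(z)/(z-1)$, scaled so that $q_\pi(1)=1$. Define $q_\mu$ in the same way.

The Cayley–Hamilton theorem gives $q_\pi(P_\pi)(P_\pi-I)=0$. Each row of $q_\pi(P_\pi)$ is thus invariant and sums to one, and likewise for $\mu$. Hence
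$$q_\pi(P_\pi)=ed_\pi^\top,\qquad q_\mu(P_\mu)=ed_\mu^\top.\tag{4}$$
In particular, $h=q_\pi(z)$ has $f_h=d_\pi$. Identity (4) is classical. It underlies minimal polynomial extrapolation (Cabay & Jackson, 1976) and finite-time consensus (Sundaram & Hadjicostis, 2007).

This trace uses $S-1$ ratios, and fewer do not suffice in general. Take states $0,\dots,S-1$, one action that moves $s$ to $\min(s+1,S-1)$, and another that moves to $0$. Let $\pi$ and $\mu$ choose the first action with probabilities $2/3$ and $1/2$. A function of the last $S-2$ ratios is constant on $\{S_t\ge S-2\}$. But $d_\pi/d_\mu$ is twice as large at $S-1$ as at $S-2$.

### A positive trace

Suppose $\rho_->0$. We first build an exact trace whose negative part is small. We then add a positive constant and cancel its effect on the weighting.

Let $q(z)$ and $p(w)=\sum_{k=0}^mp_kw^k$ have degrees $l$ and $m$, with $q(1)=p(1)=1$. Write $\|\cdot\|_1$ for the sum of the absolute coefficients. For $n\ge0$, let $s_n$ be the remainder of $B_n(z)=((1+z)/2)^n$ on division by $q$, and set
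$$c_n=s_n-s_n(1)q,\qquad x_n=B_n-c_n,\qquad \varepsilon=\frac{\rho_-^m}{2\|p\|_1}.$$
Then $q$ divides $x_n$, and $x_n(1)=1$. Define
$$h_{q,p,n}(z,w)=\varepsilon+x_n(z)\Big(z^m-\varepsilon\sum_{k=0}^mp_kz^{m-k}w^k\Big),\qquad \Theta_n(q,p)=\frac{6\rho_+^{l+m}\|c_n\|_1}{\varepsilon}.\tag{5}$$

**Lemma 1.** *If $\Theta_n(q,p)\le2$, then $F_t[h_{q,p,n}]\ge\varepsilon/2$ on every trajectory. If all roots of $q$ lie in the closed unit disc, then $\Theta_n(q,p)\to0$ as $n\to\infty$.*

*Proof.* The identity $W_{t-k,i+m-k}=W_{t-m,i}W_{t,m}/W_{t,k}$ gives
$$F_t[h_{q,p,n}]=\varepsilon+F_{t-m}[x_n]\;W_{t,m}\Big(1-\varepsilon\sum_k\frac{p_k}{W_{t,k}}\Big).$$
Since $W_{t,k}\ge\rho_-^m$, the last factor lies in $[1/2,3/2]$. Since $B_n$ has nonnegative coefficients and $\deg c_n\le l$, we have $F_{t-m}[x_n]\ge-\rho_+^l\|c_n\|_1$. The trace is therefore at least $\varepsilon(1-\Theta_n/4)$.

For the second claim, no root of $q$ equals $1$, so $|(1+z)/2|<1$ at every root. There $B_n$ and each fixed derivative of it tend to zero. By Hermite interpolation, $s_n$ is a fixed linear function of finitely many of these values. Hence $c_n\to0$. ∎

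Now take $q=q_\pi$, $p=q_\mu$, and $h=h_{q,p,n}$. By (4), $d_\mu^\top x_n(P_\pi)P_\pi^a=d_\pi^\top$ for every $a\ge0$. Then (3) gives
$$f_h^\top=\varepsilon d_\mu^\top+d_\pi^\top-\varepsilon d_\pi^\top q_\mu(P_\mu)=d_\pi^\top .$$
By Lemma 1, this trace is positive for large $n$. We have proved the following.

**Theorem 1.** *Some bounded function of the last $S-1$ ratios has state weighting exactly $d_\pi$, and hence expected update matrix $\mathbf A_\pi$. For every $S\ge2$, there is a problem in which no function of fewer recent ratios has this weighting. If the policies have the same support, the weighting $d_\pi$ is also attained by a function of finitely many ratios that lies between two positive constants.*

Proposition 2 shows that the support condition cannot be dropped. For state-independent policies, it is necessary and sufficient for such a positive trace to exist in every MDP satisfying our assumptions.

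## 5 Learning the trace online

### Differential bounded emphatic TD

The polynomials $q_\pi$ and $q_\mu$ are unknown. We learn the factors of them that affect the observations, using one random scalar probe in the spirit of Wiedemann (1986).

Draw $\xi\sim\mathcal N(0,I_{2d+1})$ once, independently of the trajectory, and put $\zeta(o)=\exp(\xi^\top o)$. Choose nondecreasing positive integers $L_j\to\infty$ with $L_j=o(j)$. Epoch $j$ consists of the times $2^j\le t<2^{j+1}$.

*Differential bounded emphatic TD* runs (1) with $F_0=F_1=1$ and with $F_t=F_t[h_j]$ during epoch $j+1$. The polynomial $h_j$ is computed as follows.

1. During epoch $j$, accumulate
$$\hat a_{i,k}=2^{-j}\sum_{t\in\text{epoch }j}W_{t-k,i}\,\rho_t\,\zeta(O_t),\qquad 0\le i,k\le2L_j+1.$$
Put $\hat\Delta^\pi_{i,k}=\hat a_{i+1,k}-\hat a_{i,k}$ and $\hat\Delta^\mu_{i,k}=\hat a_{k,i+1}-\hat a_{k,i}$.

2. For each $\bullet\in\{\pi,\mu\}$, let $\hat H_K$ be the matrix with rows $(i,k)\in\{0,\dots,L_j\}^2$, columns $a=0,\dots,K-1$, and entries $\hat\Delta^\bullet_{i+a,k}$. Choose the largest $K\le L_j$ for which its smallest singular value exceeds $2^{-j/4}$. Take $K=0$ if there is none.

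3. Among monic polynomials of degree $K$, find the one whose coefficient vector $v$ minimizes $\|\hat H_{K+1}v\|_2$. Divide it by its value at $1$ to obtain $\hat v_\bullet$. If that value is zero, set $\hat v_\bullet=1$. Put $q=\hat v_\pi^2$ and $p=\hat v_\mu^2$.

4. If $\rho_-=0$, set $h_j=q(z)$. If $\rho_->0$, set $h_j=h_{q,p,n}$ for the least $n\le L_j$ with $\Theta_n(q,p)\le1+2^{-j/4}$. Set $h_j=1$ if there is no such $n$.

Each step costs $O(d+L_j^2)$ operations, and each epoch ends with a computation polynomial in $L_j$. The sequence $L_j$ may grow arbitrarily slowly. The squaring in step 3 makes the bias quadratic in the estimation error, much as orthogonal scores do in semiparametric estimation (Chernozhukov et al., 2018).

### Convergence

**Theorem 2.** *Run differential bounded emphatic TD from any $u_0$, with $\alpha_t=\alpha(t+1)^{-\kappa}$, where $\alpha>0$ and $0<\kappa<1$.*

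*(a) Almost surely, $\sup_t|F_t|<\infty$ and $\sup_j\deg h_j<\infty$. If $\rho_-=0$, then eventually $\deg h_j\le2(S-1)$. If $\rho_->0$, then $\inf_tF_t>0$.*

*(b) Almost surely, for every function $g$ of the observation,*
$$\frac1T\sum_{t<T}F_t\rho_tg(O_t)=\nu(g)+O\Big(\sqrt{\tfrac{\log\log T}{T}}\Big).$$
*In particular, the time average of the update matrices converges to $\mathbf A_\pi$.*

*(c) Almost surely, $\|u_t-u_\pi\|=O(\sqrt{\alpha_t\log t})$. In particular, $\bar R_t\to r(\pi)$.*

*(d) If $\kappa>2/3$, the average $\bar u_T=T^{-1}\sum_{t<T}u_t$ satisfies $\|\bar u_T-u_\pi\|=O(\sqrt{\log\log T/T})$ almost surely, and*
$$\sqrt T(\bar u_T-u_\pi)\Rightarrow\mathcal N\big(0,\ \mathbf A_\pi^{-1}\Gamma\mathbf A_\pi^{-\top}\big).$$
*Here $\Gamma$ is the finite asymptotic covariance of $F_t[h_*]\rho_t(\mathbf b_t-\mathbf A_tu_\pi)$, where $h_*=\lim_jh_j$ is deterministic.*

The proof is in Appendix B. The constants in the almost sure bounds depend on the problem and on the trajectory.

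The covariance in (d) is the one obtained when $h_*$ is known in advance, so learning the trace costs nothing to first order. The order $T^{-1/2}$ cannot be improved in general, since even on-policy evaluation includes estimating a Bernoulli mean. The theorem concerns each fixed MDP, so it is consistent with the lower bound of Hu and Wager (2023).

## 6 Conclusions and future work

He et al. (2022) obtained on-policy weighting as a limit of expectations. We have obtained it along almost every trajectory with a bounded trace, and the resulting algorithm reaches the on-policy solution at the parametric rate. The trace can be kept positive when the policies have the same support, and in general not otherwise.

Our guarantees are asymptotic, and we have not tested the algorithm empirically. The size of the trace and the time needed to identify it may be exponential in $S$ or worse. Theorem 2(b) also applies to one-step updates of a nonlinear function of the features at any fixed parameter, but we have not analyzed the nonlinear iterates. Finding the exact trace of least variance is another open problem.

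## A Proofs of Propositions 1 and 2

**Proof of Proposition 1.** Consider the matrix with entries $\sum_a\mu(a|s)^{1/3}\pi(a|s)^{2/3}P(s'|s,a)$. It has the same support as $P_\pi$, so it is irreducible. By Hölder's inequality its row sums are at most one, strictly so where the policies differ. Its spectral radius is therefore below one.

It follows that $\mathbb EW_{t,i}^{2/3}$ decays geometrically in $i$, uniformly in $t\ge i$. By subadditivity of $x^{2/3}$,
$$\mathbb E\big(F^{\rm ae}_t/(t+1)\big)^{2/3}=O(t^{-4/3}).$$
These expectations are summable, so $\sum_tF_t^{\rm ae}/(t+1)<\infty$ almost surely. Kronecker's lemma gives $T^{-1}\sum_{t<T}F_t^{\rm ae}\to0$. The claim follows because $\rho_t\mathbf A_t$ is bounded. ∎

**Proof of Proposition 2.** (a) Fix an integer $B$. The martingale strong law, applied with the weights $\min(F_t,B)$, shows that almost surely on $\{\sup_tF_t\le B\}$,
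$$T^{-1}\sum_{t<T}F_t\big(\rho_t\mathbf A_t-\mathbb E[\rho_t\mathbf A_t\mid\mathcal H_t]\big)\to0 .$$
Suppose the average in (a) converges to $\mathbf A_\pi$. Its upper-left entry then gives $T^{-1}\sum_{t<T} F_t\to1$, and (2) gives $T^{-1}\sum_{t<T} F_t3^{-J_t}\to0$.

The actions are i.i.d., so the event $J_t>n$ has limiting frequency $\sigma^{n+1}$. Hence
$$\liminf_T\ T^{-1}\sum_{t<T}F_t3^{-J_t}\ge3^{-n}(1-B\sigma^{n+1}).$$
The right side is positive for large $n$, a contradiction.

(b) We have $\mathbb P(J_t\ge n)\le\sigma^n$. By Borel–Cantelli, $\max_{t<T}J_t\le2\log T/\log(1/\sigma)$ for all large $T$. By (2), applying $\ell$ to the difference in (b) gives at least $T^{-\gamma}/2$. ∎

## B Proof of Theorem 2

Throughout, $C$ denotes a finite constant that may change from line to line. Call a sequence $(N_t)$ of scalars, vectors, or matrices *regular* if it is bounded and
$$\Big\|\sum_{i=s}^{t-1}N_i\Big\|\le C\sqrt{(t-s)\log t}\qquad\text{for all }1\le s<t .$$
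We show that the learned trace produces regular noise, and then that regular noise implies the stated rates.

### B.1 Functions of a finite window

The first lemma uses the standard Poisson equation method (Benveniste, Métivier, & Priouret, 1990). Let $X_t=(S_t,A_t,S_{t+1})$.

**Lemma 2.** *For $t\ge k$, let $Y_t=\psi(X_{t-k},\dots,X_t)$, where $|\psi|\le1$. Let $\bar Y$ be its steady-state mean, and define earlier $Y_t$ arbitrarily.*

*(i) For $s\ge k$, $\ \mathbb E\big(\sum_{t=s}^{s+n-1}(Y_t-\bar Y)\big)^2\le C(k+1)^2n$, where $C$ depends only on $P_\mu$.*

*(ii) Almost surely, $(Y_t-\bar Y)$ is regular and $\sum_{t<T}(Y_t-\bar Y)=O(\sqrt{T\log\log T})$.*

*(iii) $T^{-1/2}\sum_{t<T}(Y_t-\bar Y)$ converges in law to a centered, possibly degenerate, normal variable.*

*Proof.* Let $\mathcal F_t$ be generated by $S_0,A_0,\dots,S_t$, and put $\bar\psi(s)=\mathbb E[Y_{t+k}\mid S_t=s]$. By irreducibility, $(I-P_\mu)V=\bar\psi-\bar Ye$ has a solution with $\|V\|_\infty\le C$. Define
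$$U_t=\sum_{i=0}^{k-1}\mathbb E[Y_{t+i}-\bar Y\mid\mathcal F_t]+V(S_t).$$
Then $U_t-\mathbb E[U_{t+1}\mid\mathcal F_t]=\mathbb E[Y_t-\bar Y\mid\mathcal F_t]$. Thus
$$Y_t-\bar Y=D_t+U_t-U_{t+1},$$
where the $D_t$ are martingale differences and $|D_t|,|U_t|\le C(k+1)$. This proves (i).

For large enough $C$, Azuma's inequality bounds the probability that $|\sum_{i=s}^{t-1}D_i|>C\sqrt{(t-s)\log t}$ by $2t^{-3}$. Its maximal form bounds the probability that some partial sum up to time $2^j$ exceeds $C\sqrt{2^j\log j}$ in absolute value by $2j^{-2}$. Borel–Cantelli gives (ii).

Finally, $\mathbb E[D_t^2\mid\mathcal F_t]$ is a fixed function of a finite window. By (ii), its time average converges almost surely to a constant. Bounded martingale differences with this property satisfy the central limit theorem (Brown, 1971), which gives (iii). ∎

By the Cramér–Wold device, (iii) also holds for vector-valued $\psi$.

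### B.2 Identification of the trace

**Lemma 3.** *There is a deterministic polynomial $h_*$ such that, almost surely, the degrees of the $h_j$ are bounded and, for every $g$,*
$$\|h_j-h_*\|_1=O(2^{-0.4j}),\qquad f_{h_j}^\top\bar g=\nu(g)+O(2^{-0.8j}),\qquad f_{h_*}^\top\bar g=\nu(g).$$
*If $\rho_-=0$, then eventually $\deg h_j\le2(S-1)$.*

*Proof.* **Step 1: the limiting polynomials.** Put $a_{i,k}(g)=d_\mu^\top P_\pi^iP_\mu^k\bar g$. Define $\Delta^\pi(g)$ and $\Delta^\mu(g)$ from this array as in the algorithm. For $\bullet\in\{\pi,\mu\}$, let $\mathcal I_\bullet$ be the set of real polynomials $v$ with
$$\sum_av_a\Delta^\bullet_{i+a,k}(g)=0\qquad\text{for all }i,k\ge0\text{ and all }g.\tag{6}$$
This set is an ideal, and it contains $q_\bullet$ by Cayley–Hamilton. Its generator $v_\bullet$ therefore divides $q_\bullet$. So $v_\bullet$ has degree at most $S-1$, has all its roots in the closed unit disc, and can be normalized by $v_\bullet(1)=1$.

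For $v\in\mathcal I_\pi$, (6) says that $d_\mu^\top P_\pi^iv(P_\pi)P_\mu^k\bar g$ does not depend on $i$. Its Cesàro limit in $i$ gives
$$d_\mu^\top v(P_\pi)P_\mu^k\bar g=v(1)\,d_\pi^\top P_\mu^k\bar g\qquad(v\in\mathcal I_\pi).\tag{7}$$
For $v\in\mathcal I_\mu$, the same argument gives $d_\mu^\top P_\pi^kv(P_\mu)\bar g=v(1)d_\mu^\top\bar g$ for all $k$. A second Cesàro limit, in $k$, gives
$$d_\pi^\top v(P_\mu)\bar g=v(1)\,d_\mu^\top\bar g\qquad(v\in\mathcal I_\mu).\tag{8}$$

**Step 2: one probe suffices.** Imposing (6) only for $g=\zeta$ defines an ideal containing $\mathcal I_\bullet$, so its generator divides $v_\bullet$. There are finitely many monic divisors of $v_\bullet$ of lower degree.

For each such divisor, some pair $(i,k)$ makes the left side of (6) a nonzero linear functional $\sum_oc_og(o)$ of $g$. At $g=\zeta$ it equals $\sum_oc_o\exp(\xi^\top o)$. Distinct exponentials are linearly independent, so this is a nonzero real-analytic function of $\xi$. It vanishes with probability zero. The two ideals therefore coincide almost surely, and we condition on such a $\xi$.

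**Step 3: estimation.** The summand of $\hat a_{i,k}$ depends on $O(L_j)$ consecutive transitions. It is bounded by $\rho_+^{2L_j+2}\|\zeta\|_\infty=2^{o(j)}$, and its steady-state mean is $a_{i,k}(\zeta)$. Lemma 2(i) bounds the mean squared error of $\hat a_{i,k}$ by $2^{-j+o(j)}$.

By Chebyshev's inequality, a union bound, and Borel–Cantelli, all these errors are eventually at most $2^{-0.45j}$. Let $H_K$ be the population version of $\hat H_K$. Then, almost surely,
$$\max_{K\le L_j+1}\|\hat H_K-H_K\|_2=O(2^{-0.4j}).$$

Let $K_*=\deg v_\bullet$. With all rows $(i,k)$ included, the first $K_*$ columns are linearly independent, because a dependence would give an element of the ideal of lower degree. They are then independent on some finite set of rows. Adding rows cannot decrease the smallest singular value, so that of $H_{K_*}$ is eventually bounded away from zero. This step is vacuous if $K_*=0$.

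For $K>K_*$, the matrix $H_K$ has a nontrivial kernel. The threshold $2^{-j/4}$ therefore selects $K_*$ for all large $j$.

Let $v^\circ$ be the coefficient vector of the monic generator, so that $H_{K_*+1}v^\circ=0$. The least-squares error in the $K_*$ free coefficients is $-\hat H_{K_*}^{\dagger}(\hat H_{K_*+1}-H_{K_*+1})v^\circ$, where $\dagger$ denotes the pseudoinverse. After normalization,
$$\hat v_\bullet=v_\bullet+\delta_\bullet,\qquad\delta_\bullet(1)=0,\qquad\|\delta_\bullet\|_1=O(2^{-0.4j}).\tag{9}$$

If $\rho_-=0$, put $h_*=v_\pi^2$. Otherwise let $n_*$ be the least $n$ with $\Theta_n(v_\pi^2,v_\mu^2)\le1$, which exists by Lemma 1, and put $h_*=h_{v_\pi^2,v_\mu^2,n_*}$.

For fixed $n$ and fixed degrees, both objects in (5) are locally Lipschitz in the coefficients of $q$ and $p$. Each $n<n_*$ thus eventually fails the test in step 4 of the algorithm. The value $n_*$ eventually passes, because $2^{-0.4j}=o(2^{-j/4})$. This proves the degree claims and the bound on $h_j-h_*$.

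**Step 4: the bias is quadratic.** For large $j$, let $x=x_{n_*}$ if $\rho_->0$, and let $x=q$ otherwise. In both cases $x=\hat v_\pi^2y$, where $y(1)=1$ and $y$ has bounded degree and coefficients. For fixed $a\ge0$, (9) gives
$$z^ax=v_\pi(v_\pi+2\delta_\pi)\,yz^a+\delta_\pi^2\,yz^a .$$
The first term lies in $\mathcal I_\pi$ and equals one at $z=1$. By (7),
$$d_\mu^\top x(P_\pi)P_\pi^aP_\mu^k\bar g=d_\pi^\top P_\mu^k\bar g+O(2^{-0.8j}).$$
Taking $a=k=0$ settles the case $\rho_-=0$.

In the same way, $p=v_\mu(v_\mu+2\delta_\mu)+\delta_\mu^2$, so (8) gives $d_\pi^\top p(P_\mu)\bar g=d_\mu^\top\bar g+O(2^{-0.8j})$. For $\rho_->0$, (3) and (5) then yield
$$f_{h_j}^\top\bar g=\varepsilon d_\mu^\top\bar g+d_\pi^\top\bar g-\varepsilon d_\pi^\top p(P_\mu)\bar g+O(2^{-0.8j})=\nu(g)+O(2^{-0.8j}).$$
Letting $j\to\infty$ gives the identity for $h_*$. ∎

### B.3 Linear recursions with regular noise

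The next lemma is deterministic. Its proof uses a perturbed-state argument (Kushner & Yin, 2003) and the averaging identity of Polyak and Juditsky (1992).

**Lemma 4.** *Let $\mathbf A$ be stable, let $(N_t)$ and $(w_t)$ be regular, and let $\alpha_t$ be as in Theorem 2. Suppose*
$$\tilde u_{t+1}=\tilde u_t+\alpha_t\big(w_t-(\mathbf A+N_t)\tilde u_t\big).$$
*Then $\tilde u_t=O(\lambda_t)$, where $\lambda_t=\sqrt{\alpha_t\log t}$. If $\kappa>2/3$, then also*
$$\mathbf A\sum_{t<T}\tilde u_t=\sum_{t<T}w_t+o(\sqrt T).$$

*Proof.* **Smoothing the noise.** Choose $t_0\ge2$ so that $\alpha_t<1$ and $1/\alpha_t-1/\alpha_{t-1}\le1$ for $t\ge t_0$. Starting from zero at $t_0$, define
$$Z_{t+1}=(1-\alpha_t)Z_t+\alpha_tN_t,\qquad z_{t+1}=(1-\alpha_t)z_t+\alpha_tw_t.$$
Then $Z_t=\sum_{i=t_0}^{t-1}\omega_iN_i$, with $\omega_i=\alpha_i\prod_{k=i+1}^{t-1}(1-\alpha_k)$. These weights are nondecreasing in $i$ and sum to at most one.

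Put $\omega_{t_0-1}=0$. Summation by parts and Cauchy–Schwarz give
$$\|Z_t\|\le C\sqrt{\log t}\sum_{s=t_0}^{t-1}(\omega_s-\omega_{s-1})\sqrt{t-s}\le C\sqrt{\log t}\,\Big(\omega_{t-1}\sum_i\omega_i\Big)^{1/2}=O(\lambda_t).$$
Likewise, $z_t=O(\lambda_t)$.

**The last iterate.** Set $y_t=(I+Z_t)\tilde u_t-z_t$. For large $t$, we have $\tilde u_t=y_t+O(\lambda_t)(1+\|y_t\|)$. Substituting the recursions gives
$$\begin{aligned}y_{t+1}-y_t&=\alpha_t\big[-\mathbf A\tilde u_t-Z_t\tilde u_t+z_t+Z_{t+1}\big(w_t-(\mathbf A+N_t)\tilde u_t\big)\big]\\&=-\alpha_t\mathbf Ay_t+O(\alpha_t\lambda_t)(1+\|y_t\|).\end{aligned}$$
By Lyapunov's theorem, there are a norm $|\cdot|$ and a constant $c>0$ with $|(I-a\mathbf A)y|\le(1-2ca)|y|$ for all small $a>0$. Hence, eventually,
$$|y_{t+1}|\le(1-c\alpha_t)|y_t|+C\alpha_t\lambda_t .$$
Since $\lambda_{t+1}/\lambda_t=1-o(\alpha_t)$, induction gives $y_t=O(\lambda_t)$. Thus $\tilde u_t=O(\lambda_t)$.

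**The average.** Rearrange the recursion as
$$\mathbf A\tilde u_t=w_t-N_t\tilde u_t+(\tilde u_t-\tilde u_{t+1})/\alpha_t.$$
By summation by parts, the last terms sum over $t<T$ to $O(T^{\kappa/2}\sqrt{\log T})=o(\sqrt T)$.

To bound $\sum_{t<T} N_t\tilde u_t$, divide the times from $t_0$ on into consecutive blocks. The block starting at $s$ has length $\lceil s^{\kappa/2}\rceil\asymp\alpha_s^{-1/2}$, and the last block is cut off at $T$. Within a block, regularity of $(w_t)$, monotonicity of $\alpha_t$, and $\tilde u_t=O(\lambda_t)$ give
$$\tilde u_t-\tilde u_s=O\big(\alpha_s^{3/4}\sqrt{\log s}\big).$$
The block therefore contributes
$$\Big(\sum_t N_t\Big)\tilde u_s+\sum_t N_t(\tilde u_t-\tilde u_s)=O\big(\alpha_s^{1/4}\log s\big).$$
For a full block this is $O(\alpha_s^{3/4}\log s)$ per time step, and the last block contributes $O(1)$. The total is $O(T^{1-3\kappa/4}\log T)$, which is $o(\sqrt T)$ when $\kappa>2/3$. ∎

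### B.4 Completing the proof

**Part (a).** Lemma 3 bounds the degrees and coefficients of the $h_j$, and hence bounds $|F_t|$. Suppose $\rho_->0$. By Lemma 1, in each epoch the trace either equals one or is at least $\varepsilon/2>0$. The values of $\varepsilon$ converge to a positive limit, so $\inf_tF_t>0$.

**Part (b).** Fix $g$ and put
$$G_t=F_t\rho_tg(O_t)-\nu(g),\qquad G_t^*=F_t[h_*]\rho_tg(O_t)-\nu(g).$$
By Lemma 2(ii), almost surely every sequence $E_t^{ik}=W_{t-k,i}\rho_tg(O_t)-a_{i,k}(g)$ is regular. During epoch $j+1$,
$$G_t=\sum_{i,k}(h_j)_{ik}E_t^{ik}+\big(f_{h_j}^\top\bar g-\nu(g)\big),\qquad G_t^*=\sum_{i,k}(h_*)_{ik}E_t^{ik}.$$
Only finitely many pairs $(i,k)$ ever occur. For any interval $I$ inside that epoch, with $j\ge1$, Lemma 3 and $|I|\le2^{j+1}$ give
$$\Big|\sum_{t\in I}G_t\Big|\le C\sqrt{|I|j}+C|I|2^{-0.8j}\le C\sqrt{|I|j},$$
$$\Big|\sum_{t\in I}(G_t-G_t^*)\Big|\le C2^{-0.4j}\sqrt{|I|j}+C|I|2^{-0.8j}\le C2^{0.2j}.$$
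A general interval consists of at most two partial epochs and some full epochs, whose lengths grow geometrically. Summing over these pieces shows that, almost surely,
$$(G_t)\text{ is regular},\qquad\sum_{t<T}(G_t-G_t^*)=O(T^{1/5}).\tag{10}$$
Lemma 2(ii), applied to $G_t^*$, now gives (b) for this $g$. The functions of the observation form a finite-dimensional space, so one null set serves for all $g$.

**Parts (c) and (d).** Take
$$\tilde u_t=u_t-u_\pi,\qquad N_t=F_t\rho_t\mathbf A_t-\mathbf A_\pi,\qquad w_t=F_t\rho_t(\mathbf b_t-\mathbf A_tu_\pi).$$
The on-policy mean of $\mathbf b_t-\mathbf A_tu_\pi$ is zero. By (10), applied entrywise, $(N_t)$ and $(w_t)$ are almost surely regular. Update (1) is the recursion of Lemma 4 with $\mathbf A=\mathbf A_\pi$, which proves (c).

For $\kappa>2/3$, Lemma 4 and (10) give, almost surely,
$$\sqrt T(\bar u_T-u_\pi)=\mathbf A_\pi^{-1}\,\frac1{\sqrt T}\sum_{t<T}F_t[h_*]\rho_t(\mathbf b_t-\mathbf A_tu_\pi)+o(1).$$
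The summand is a deterministic function of a finite window, with steady-state mean zero. Lemma 2(ii) and (iii) give the two claims in (d). ∎
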